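\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Necessary Conditions of Arbitrary Order for Singular Controls of\\ Analytic Stochastic Systems: Counterexamples and a Sharp Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the variational necessary conditions for singular controls detect every direction of descent once they are carried to arbitrarily high order. The coefficients are uniformly real-analytic in the state and the control, and the generator of the recursive cost is affine in $z$ with a deterministic slope. With additive noise, the answer is yes for every bounded direction. With multiplicative noise, however weak, we give a counterexample for each of the two meanings of ``singular''. The first is autonomous: the zero finite-variation control is optimal up to $O(\eps^N)$, for every $N$, among perturbations of size $\eps$, yet every initial impulse lowers the cost. The second is scalar, and smooth but not analytic in time: all variations vanish in all directions at a control that is singular in the classical sense, yet this control maximizes the cost. In both, the undetected gain is $\exp\{-(1+o(1))\log^2\eps/(2\kappa^2T)\}$, where $T$ is the horizon and $\kappa$ is the Lipschitz constant of the diffusion in the state. We prove that this is the largest gain that the variations in a bounded direction can all miss. When the diffusion depends on the control but not on the state, the bound becomes $e^{-c/\eps^2}$, and this order is attained as well.
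\end{abstract}

\section{Introduction}

Two different objects in stochastic control are called singular. One is a nondecreasing control which need not be absolutely continuous. It goes back to Bather and Chernoff \cite{BC}, and a maximum principle for it was proved by Cadenillas and Haussmann \cite{CH}. The other is a regular control that is \emph{singular in the classical sense}: the first two derivatives of the Hamiltonian in the control variable vanish along it. L.~Zhang \cite{LZ} treated both for the forward-backward system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\dd X(t)=b(t,X(t),u(t))\,\dd t+\sigma(t,X(t),u(t))\,\dd W(t)+G(t)\,\dd\xi(t),\\[2pt]
\dd Y(t)=-f(t,X(t),Y(t),Z(t),u(t))\,\dd t+Z(t)\,\dd W(t)-K\,\dd\xi(t),\\[2pt]
X(0)=x,\qquad Y(T)=\Phi(X(T)),
\end{array}\right.
\end{equation}
where the control region is convex and $J(u,\xi)=Y(0)$ is to be minimized. By expanding $J$ along convex perturbations, he obtained a first-order condition for $\xi$ and a pointwise second-order condition for $u$.

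The same method underlies most stochastic necessary conditions. Peng \cite{Peng} and Hu \cite{Hu} used spike variations to prove maximum principles for classical and recursive costs. Second-order conditions were found by Tang \cite{Tang}, Bonnans and Silva \cite{BS}, and Zhang and Zhang \cite{ZZ1,ZZ2}; the last of these papers uses four variational equations. For further developments, see \cite{FZZ,LZZ,DM,Jing} and, for finite-variation controls in infinite dimensions, \cite{HLT}. In each case one perturbs the control by an amount $\eps$ and reads off the sign of a leading term in the cost.

When a test of one order is inconclusive, one passes to the next, as in the deterministic theory of Gabasov and Kirillova \cite{GK} and Krener \cite{Kre}. The example in \cite[Section 3.2.1]{LZ} shows the need for this. Its coefficients are analytic, and the zero control passes the second-order test and is stated there to be optimal, but the third variation rules it out (Remark \ref{rem:source} below). This raises the question of how far the method can go:
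\begin{center}
\emph{If the cost decreases in a fixed direction, must some variation detect it?}
\end{center}
For smooth coefficients the running cost $-e^{-1/u^2}$ gives a trivial negative answer, so the question concerns analytic ones. For deterministic systems the answer is then yes, even under measurable time dependence, because the cost is analytic in $\eps$.

We answer the question for system (\ref{sys}), assuming uniformly analytic coefficients and a generator affine in $z$ with a deterministic slope. Write $\ell=\log(1/\eps)$. Our contributions are the following.

\begin{itemize}
\item We expand the cost to every order along every bounded direction, with an explicit remainder (Theorem \ref{thm:exp}). If all variations in that direction vanish, the change of the cost is at most
\[
\begin{array}{ll}
0 & \text{if }\sigma=\sigma(t),\\[2pt]
e^{-c/\eps^2} & \text{if }\sigma=\sigma(t,u),\\[2pt]
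\exp\{-\ell^2/(2\kappa^2T)+O(\ell\log\ell)\} & \text{if }|\sigma_x|\le\kappa .
\end{array}
\]
The order in the second line and the constant $1/(2\kappa^2T)$ in the third are sharp.

\item For all $\kappa,T>0$ we construct an autonomous analytic problem with affine dynamics in which $\bar\xi=0$ is optimal to infinite order (Definition \ref{def:inf}), although every initial impulse strictly lowers the cost (Theorem \ref{thm:sing}).

\item For all $\kappa,T>0$ we construct a scalar problem, analytic in $(x,u)$ and smooth in $t$, in which $\bar u=0$ is singular in the classical sense and all variations vanish in all directions. Nevertheless every control that moves the state is strictly better than $\bar u$. More generally, an analytic running cost reproduces \emph{exactly} the functional $\E\int\phi(t)h(|X(t)|)\,\dd t$, for a fixed weight $\phi\geq0$ and any bounded Borel $h$ vanishing on $[0,1]$ (Theorem \ref{thm:reg}).
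\end{itemize}

Thus neither necessary condition of \cite{LZ} can be made sufficient by adding conditions of higher order, even for analytic coefficients and even along a single deterministic direction.

Several ingredients are classical. The mechanism is Stieltjes' observation \cite{St} that the lognormal law is not determined by its moments. Lemma \ref{lem:res}(b) is an inversion formula of Hirschman--Widder type \cite{HW}, and the series (\ref{a}) is of the kind introduced by Tychonoff \cite{Ty} for the heat equation. The link between coefficients of size $e^{cN^2}$ and errors of size $e^{-c'\ell^2}$ is familiar from $q$-Gevrey asymptotics \cite{RSZ}. Divergent expansions in lognormal models have been studied in other settings \cite{BN,LP}. We know of no earlier counterexample or sharp bound of the above kind for stochastic control.

Section 2 fixes the assumptions. The expansion is proved in Section 3, and the two counterexamples are constructed in Section 4. Section 5 lists what remains open. The proofs of the auxiliary lemmas are in the Appendix.

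\section{Preliminaries and Notations}

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_t\}$. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Vectors carry the Euclidean norm, and linear and multilinear maps the operator norm.

Let $U\subset\R^d$ be bounded and convex. A pair $(u,\xi)$ is \emph{admissible} if $u$ is progressively measurable and $U$-valued, and $\xi$ is $\R^m$-valued, adapted, nondecreasing and left-continuous, with $\xi(0)=0$ and $\E|\xi(T)|^2<\infty$. Integrals with respect to $\xi$ up to time $t$ are taken over $[0,t)$. We assume the following.

\begin{description}
\item[(H1)] $f(t,x,y,z,u)=f_0(t,x,y,u)+\gamma(t)z$. The functions $\gamma$ and $G$ are deterministic, Borel and bounded, and $K$ is constant.

\item[(H2)] Each $\psi\in\{b,\sigma,f_0,\Phi\}$ is deterministic, Borel in $t$, and smooth in $\theta=(x,y,u)$ near $\mathcal O=\R^n\times\R\times U$. It is bounded for $(x,y)=0$, $(t,u)\in[0,T]\times U$. There is $L\ge1$ such that
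\[
|D_\theta^\nu\psi(t,\theta)|\le\nu!\,L^\nu,\qquad \nu\ge1,\quad (t,\theta)\in[0,T]\times\mathcal O .
\]
\end{description}

By Cauchy's estimates, the last bound holds for the sum of an affine function with bounded coefficients and a bounded holomorphic function on a complex $\delta$-neighbourhood of $\mathcal O$, the bounds being uniform in $t$. All our examples are of this form. Assumptions (H1)--(H2) imply the standing assumptions (A1)--(A2) of \cite{LZ}, and (\ref{sys}) is uniquely solvable for every admissible pair.

Fix an admissible pair $(\bar u,\bar\xi)$. A \emph{bounded direction} is a difference $(v,\eta)=(u-\bar u,\xi-\bar\xi)$, where $(u,\xi)$ is admissible and the total variation $|\eta|_{\rm TV}$ on $[0,T]$ is essentially bounded. We put
\[
j(\eps)=J(\bar u+\eps v,\bar\xi+\eps\eta)-J(\bar u,\bar\xi),\qquad 0\le\eps\le1 .
\]

\begin{definition}\label{def:inf}
Let $D(\eps)$ be the supremum of $J(\bar u,\bar\xi)-J(u,\xi)$ over all admissible pairs with
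\[
\int_0^T|u(t)-\bar u(t)|\,\dd t+|\xi-\bar\xi|_{\rm TV}\le\eps\qquad\text{a.s.}
\]
We call $(\bar u,\bar\xi)$ \emph{optimal to infinite order} if $D(\eps)=O(\eps^N)$ as $\eps\to0$, for every $N$.
\end{definition}

The competitors in this definition include convex perturbations in bounded directions, spike variations on time sets of length $O(\eps)$, and their finite superpositions. If the change of the cost along such a family has a leading term $c\eps^r$, then optimality to infinite order forces $c\ge0$. Hence no condition obtained from the sign of such a term can exclude the pair.

We shall use Lenglart's inequality; see \cite[Proposition IV.4.7]{RY}.

\begin{lemma}\label{lem:leng}
Let $\Xi\ge0$ and $A$ be continuous adapted processes starting from $0$, with $A$ nondecreasing. If $\E\,\Xi(\tau)\le\E A(\tau)$ for all stopping times $\tau\le T$, then
\[
\E\sup_{t\le T}\Xi(t)^\alpha\le\frac{2-\alpha}{1-\alpha}\,\E A(T)^\alpha,\qquad0<\alpha<1 .
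\]
\end{lemma}

\section{Variations of Arbitrary Order}

We distinguish three cases and attach a sequence $\Lambda_N$ to each:
\[
\begin{array}{rll}
\text{(i)}&\sigma=\sigma(t),&\Lambda_N=1;\\[2pt]
\text{(ii)}&\sigma=\sigma(t,u),&\Lambda_N=\sqrt N;\\[2pt]
\text{(iii)}&|\sigma_x|\le\kappa\ \text{everywhere, with }\kappa>0,\qquad&\Lambda_N=N^4e^{\kappa^2TN/2}.
\end{array}
\]

\begin{theorem}\label{thm:exp}
Let \emph{(H1)--(H2)} hold and let $(v,\eta)$ be a bounded direction at $(\bar u,\bar\xi)$. There are real numbers $J_1,J_2,\dots$, called the variations, and a constant $C$ such that
\begin{equation}\label{rem}
\Big|j(\eps)-\sum_{k=1}^{N-1}J_k\eps^k\Big|\le(C\Lambda_N\eps)^N,\qquad N\ge1,\quad0\le\eps\le1 .
\end{equation}
Suppose that all the $J_k$ vanish. In case \emph{(i)}, $j=0$ on $[0,1]$. In case \emph{(ii)}, $|j(\eps)|\le e^{-c/\eps^2}$ for some $c>0$ and all small $\eps$. In case \emph{(iii)}, for all small $\eps$,
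\begin{equation}\label{flat}
|j(\eps)|\le\exp\Big\{-\frac{\ell^2}{2\kappa^2T}+C\ell\log\ell\Big\},\qquad\ell=\log\frac1\eps .
\end{equation}
\end{theorem}

In particular, a decrease of the cost that exceeds these bounds along some sequence $\eps\to0$ is always detected: there is a first nonzero variation, and it is negative.

The proof needs three lemmas. For a nonnegative sequence $r=(r_i)_{i\ge1}$ put
\[
\rho_k(r)=\sum_{\nu=2}^kL^\nu\sum_{k_1+\dots+k_\nu=k}r_{k_1}\cdots r_{k_\nu},
\]
where all $k_i\ge1$. Thus $\rho_1=0$, and $\rho_k$ involves only $r_1,\dots,r_{k-1}$. Given $\bar\theta,\theta^\eps\in\mathcal O$, a number $\eps\ne0$ and vectors $\theta_1,\theta_2,\dots$, define
\begin{equation}\label{coef}
\begin{gathered}
\psi_k=\sum_{\nu=1}^k\frac1{\nu!}\sum_{k_1+\dots+k_\nu=k}D^\nu\psi(\bar\theta)[\theta_{k_1},\dots,\theta_{k_\nu}],\\
\hat\theta_k=\eps^{-k}\Big(\theta^\eps-\bar\theta-\sum_{i=1}^{k-1}\eps^i\theta_i\Big),\qquad
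\hat\psi_k=\eps^{-k}\Big(\psi(\theta^\eps)-\psi(\bar\theta)-\sum_{i=1}^{k-1}\eps^i\psi_i\Big).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:alg}
Let $\psi$ satisfy \emph{(H2)} and let $r_i\ge\max(|\theta_i|,|\hat\theta_i|)$. Then
\[
|\psi_k-D\psi(\bar\theta)\theta_k|\le\rho_k(r),\qquad|\hat\psi_k-\hat D_k\hat\theta_k|\le\rho_k(r),
\]
where $\hat D_k=D\psi(\bar\theta)$ for $k\ge2$, and $\hat D_1$ is the mean of $D\psi$ over the segment from $\bar\theta$ to $\theta^\eps$.
\end{lemma}

\begin{lemma}\label{lem:maj}
Let $A,\Lambda\ge1$. If $0\le\alpha_k\le A\Lambda^k+A\rho_k(\alpha)$ for $1\le k\le N$, then $\alpha_k\le(16A^2L^2\Lambda)^k$ for $1\le k\le N$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Let $\dd x=(B_1x+e_1)\,\dd t+(B_2x+e_2)\,\dd W$ and $x(0)=0$. Assume that the coefficients are progressively measurable, with $|B_1|\le L$, $|B_2|\le\kappa$ and $|e_1|,|e_2|\le\rho$, where $\rho$ is a progressively measurable process with bounded paths. If $1\le p\le N$ and
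\[
\mu\ge\lambda_N:=\tfrac12\kappa^2(N+1)+L+2,
\]
then
\[
\Big\|\sup_{t\le T}e^{-\mu t}|x(t)|\Big\|_p\le4(1+T)(N+1)^2\,\Big\|\sup_{t\le T}e^{-\mu t}\rho(t)\Big\|_p .
\]
\end{lemma}

These lemmas are proved in the Appendix.

\paragraph{Proof of Theorem \ref{thm:exp}.}
Let $M\ge1$ bound $|v|$ and $|\eta|_{\rm TV}$. We allow $\eps\ne0$ to have either sign, provided that the perturbed pair is admissible. The constants $C$ below may change from line to line. They depend on $M$ and the data, but not on $N$, $k$, $\eps$ or $(\bar u,\bar\xi)$.

\emph{Step 1. The variational equations.} Let $\bar\theta=(\bar X,\bar Y,\bar u)$ and $\theta^\eps=(X^\eps,Y^\eps,\bar u+\eps v)$. The coefficients are Lipschitz and the direction is bounded. By the standard $L^p$ estimates (see \cite{BDH} for the backward equation), $\sup_t|X^\eps-\bar X|$, $\sup_t|Y^\eps-\bar Y|$ and $\int_0^T|Z^\eps-\bar Z|^2\dd t$ have moments of all orders.

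Pass to the equivalent measure under which $W-\int_0^\cdot\gamma\,\dd t$ is a Brownian motion. This preserves the filtration, the number $Y(0)$ and the finiteness of these moments. It replaces $b$ by $b+\gamma\sigma$ and $f$ by $f_0$, and leaves $\sigma$ unchanged. After enlarging $L$, we may therefore assume $\gamma=0$.

Put $u_1=v$ and $u_k=0$ for $k\ge2$. With the notation (\ref{coef}), define $\theta_k=(x_k,y_k,u_k)$ by
\begin{equation}\label{var}
\begin{aligned}
x_k(t)&=\int_0^tb_k\,\dd s+\int_0^t\sigma_k\,\dd W+\one_{k=1}\int_{[0,t)}G\,\dd\eta,\\
y_k(t)&=\E_t\Big[\Phi_k+\int_t^Tf_k\,\dd s+\one_{k=1}K(\eta(T)-\eta(t))\Big].
\end{aligned}
\end{equation}
Given the lower orders, these equations are linear in $(x_k,y_k)$ with bounded coefficients. They can thus be solved recursively, with moments of all orders. By subtraction, the remainders $\hat\theta_k=(\hat x_k,\hat y_k,u_k)$ satisfy (\ref{var}) with $\hat b_k,\hat\sigma_k,\hat f_k,\hat\Phi_k$ in place of $b_k,\sigma_k,f_k,\Phi_k$. Set $J_k=y_k(0)$. Then (\ref{rem}) amounts to $|\hat y_N(0)|\le(C\Lambda_N)^N$.

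\emph{Step 2. The forward equation.} Fix $N$ and put $r_k=|x_k|+|\hat x_k|+M\one_{k=1}$. We claim that
\begin{equation}\label{fw}
\Big\|\sup_tr_k(t)\Big\|_{N/k}\le(C\Lambda_N)^k,\qquad1\le k\le N .
\end{equation}
Apply Lemma \ref{lem:alg} to $b$ and $\sigma$ in the variables $(x,u)$. For $k\ge2$, it shows that $x_k$ and $\hat x_k$ solve equations of the form in Lemma \ref{lem:lin}, with $\rho=\rho_k(r)$. For $k=1$ the same is true with $\rho=C$, after we subtract the bounded process $\int_{[0,t)}G\,\dd\eta$.

In case (iii), let $\alpha_k=\|\sup_te^{-k\lambda_Nt}r_k(t)\|_{N/k}$. In each product occurring in $\rho_k$, the indices sum to $k$. Hence the exponential weights multiply to $e^{-k\lambda_Nt}$, and the reciprocals $k_i/N$ of the exponents add up to $k/N$. H\"older's inequality gives
\[
\Big\|\sup_te^{-k\lambda_Nt}\rho_k(r(t))\Big\|_{N/k}\le\rho_k(\alpha).
\]
Lemma \ref{lem:lin} with $p=N/k$ and $\mu=k\lambda_N$ now yields $\alpha_k\le CN^2(1+\rho_k(\alpha))$. By Lemma \ref{lem:maj}, $\alpha_k\le(CN^4)^k$. Since $e^{\lambda_NT}\le Ce^{\kappa^2TN/2}$, we obtain (\ref{fw}).

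In case (ii), let $\alpha_k=\|\sup_tr_k(t)\|_{N/k}$. Taylor's formula in $u$ gives $|\sigma_k|,|\hat\sigma_k|\le(LM)^k$. By the exponential martingale inequality, the suprema of their stochastic integrals have $L^{N/k}$ norm at most $C\sqrt N(LM)^k$. Pathwise Gronwall and H\"older's inequality give
\[
\alpha_k\le C(LM\sqrt N)^k+C\rho_k(\alpha),
\]
and Lemma \ref{lem:maj} proves (\ref{fw}). In case (i) the stochastic integrals vanish, and the same argument works without the factor $\sqrt N$.

\emph{Step 3. The backward equation.} Put $r_k'=r_k+|y_k|+|\hat y_k|$ and $\alpha_k'=\sup_t\|r_k'(t)\|_{N/k}$. Conditional expectation is a contraction on $L^{N/k}$. Lemma \ref{lem:alg} for $f$ and $\Phi$, together with (\ref{fw}) and H\"older's inequality, therefore gives
\[
\|y_k(t)\|_{N/k}\le(C\Lambda_N)^k+C\rho_k(\alpha')+L\int_t^T\|y_k(s)\|_{N/k}\,\dd s ,
\]
and likewise for $\hat y_k$. By Gronwall's lemma, $\alpha_k'\le(C\Lambda_N)^k+C\rho_k(\alpha')$. Lemma \ref{lem:maj} gives $\alpha_N'\le(C\Lambda_N)^N$, which proves (\ref{rem}).

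\emph{Step 4. Vanishing variations.} In case (i), apply the estimate at the base point $(\bar u+\eps_0v,\bar\xi+\eps_0\eta)$, for each $\eps_0\in[0,1]$. It represents $j$ by a convergent power series on $[0,1]\cap(\eps_0-1/C,\eps_0+1/C)$. So $j$ is real-analytic on $[0,1]$, and it vanishes if all the $J_k$ do.

In case (ii), take $N=\lfloor(eC\eps)^{-2}\rfloor$ in (\ref{rem}) to get $|j(\eps)|\le e^{-N}$. In case (iii), the logarithm of the right side of (\ref{rem}) is
\[
-N\ell+\tfrac12\kappa^2TN^2+N\log(CN^4),
\]
and the choice $N=\lceil\ell/(\kappa^2T)\rceil$ gives (\ref{flat}). \hfill$\Box$

\begin{remark}\label{rem:source}
The example in \cite[Section 3.2.1]{LZ} has $U=[-1,1]$, $\dd x=(u\sin x+u^3)\dd t+xu\,\dd W$, $x(0)=0$, generator $x^3+xu+y+z+u^3$ and $\Phi(x)=x$. For $u\equiv\eps$ we have $x(t)=\eps^3t+O(\eps^4)$ in every $L^p$. With $\chi(t)=e^{t/2+W(t)}$, the cost is
\[
\E\Big[\chi(T)x(T)+\int_0^T\chi\,(x^3+xu+u^3)\,\dd t\Big]=(Te^T+e^T-1)\eps^3+O(\eps^4).
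\]
A small negative constant therefore improves on the zero control, and one more variation settles the matter.
\end{remark}

\subsection{Example}

The order in case (ii) is attained with rational, autonomous coefficients. The computation is that of the Stokes phenomenon for the error function.

\begin{example}\label{ex:gauss}
Let $n=1$, $T=2$, $U=[-1,1]^3$ and $\zeta=(1+i)/2$. Take $\dd X=u^{(1)}\dd W$, $X(0)=0$, $\Phi=0$, $G=0$, $K=0$ and
\[
f(x,u)=-\operatorname{Im}\frac{\sqrt\zeta\,(u^{(2)}+iu^{(3)})}{1-\zeta x^2}.
\]
Let $\bar u=0$. Let $v=(1,0,0)$ on $[0,1]$, and let $v^{(1)}=0$, $v^{(2)}+iv^{(3)}=e^{-iW(1)^2/2}$ on $(1,2]$. Then
\[
j(\eps)=-\sqrt{\pi/2}\;e^{-1/\eps^2}.
\]
\end{example}

Indeed, $X=\eps W(1)$ on $[1,2]$. Integrating against the law of $W(1)$ and substituting $z=\sqrt\zeta\,w$, we get
\[
j(\eps)=-\frac{\eps}{\sqrt{2\pi}}\operatorname{Im}I,\qquad I=2\int_0^{e^{i\pi/8}\infty}\frac{e^{-z^2}}{1-\eps^2z^2}\,\dd z .
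\]
The conjugate $\bar I$ is the same integral along the ray of angle $-\pi/8$. The only pole between the rays is $z=1/\eps$, with residue $-e^{-1/\eps^2}/(2\eps)$. Hence $\bar I-I=-2\pi i\,e^{-1/\eps^2}/\eps$, which gives the formula.

This example concerns one direction only, and other directions exclude $\bar u$ at first order. In the next section no direction excludes the control at any order.

\section{Singular Controls that Are Optimal to Infinite Order}

Fix $\kappa,T>0$ and put
\[
g(x)=\frac{x^2}{1+x^2},\qquad S(y)=g(e^y)=\frac1{1+e^{-2y}} .
\]
Both constructions rest on the following residue computation, proved in the Appendix.

\begin{lemma}\label{lem:res}
\emph{(a)} If $\mathcal N$ is Gaussian with mean $\mu$ and variance $\Sigma>0$, then
\[
\E\Big[S(\mathcal N)\sin\frac{\pi(\mathcal N-\mu)}{2\Sigma}\Big]=\sqrt{\frac\pi{8\Sigma}}\exp\Big\{-\frac{\pi^2}{8\Sigma}-\frac{\mu^2}{2\Sigma}\Big\}.
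\]
\emph{(b)} Let $F$ be entire, and suppose that on each horizontal strip $|F(y+iw)|\le Ce^{-cy^2}$ for some $C,c>0$. Put $\tilde F(y)=\pi^{-1}\int_{-\pi/2}^{\pi/2}F(y+iw)\,\dd w$. Then
\[
\int_\R S'(y-y_0)\tilde F(y)\,\dd y=F(y_0),\qquad y_0\in\R .
\]
\end{lemma}

\subsection{Singular Control of Finite Variation}

Consider the following system. It has no regular control, and its state $(X,R,\tau)$ starts at the origin:
\begin{equation}\label{ex1}
\left\{
\begin{array}{l}
\dd X=\kappa X\,\dd W+\dd\xi,\qquad\dd R=\kappa\tau\,\dd W,\qquad\dd\tau=\dd t,\\[4pt]
f=-x,\qquad K=T,\qquad\Phi(x,r)=-g(x)\sin\dfrac{\pi r}{\kappa^2T^2}.
\end{array}\right.
\end{equation}
The coefficients are autonomous and satisfy (H1)--(H2). The derivative of the diffusion coefficient in the state has norm $\kappa$. Let $\eta_0=\one_{(0,T]}$ be the unit impulse at time $0$, and put $\Sigma=\kappa^2T$.

\begin{theorem}\label{thm:sing}
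In problem \emph{(\ref{ex1})}, the control $\bar\xi=0$ has cost $0$ and is optimal to infinite order. Every admissible direction that is not a multiple of $\eta_0$ has a strictly positive first variation. However, for every $\eps>0$,
\begin{equation}\label{imp}
J(\eps\eta_0)=-\sqrt{\frac\pi{8\Sigma}}\exp\Big\{-\frac{\pi^2}{6\Sigma}-\frac{(\log\eps-\Sigma/2)^2}{2\Sigma}\Big\}<0 .
\end{equation}
In particular, the constant $1/(2\kappa^2T)$ in \emph{(\ref{flat})} cannot be increased.
\end{theorem}

\paragraph{Proof.}
Since $\E X(t)=\E\xi(t)$, integration by parts gives
\begin{equation}\label{cost1}
J(\xi)=\E\int_{[0,T)}t\,\dd\xi(t)+\E\,\Phi(X(T),R(T)).
\end{equation}
As $|\Phi|\le x^2$, we have $J(\eps\eta)=\eps\,\E\int t\,\dd\eta+O(\eps^2)$ for every admissible $\eta$. The first term vanishes only if $\eta$ is an impulse at time $0$. Its size is then deterministic, by Blumenthal's law.

For $\xi=\eps\eta_0$, the variable $\mathcal N=\log X(T)$ equals $\mu+\kappa W(T)$, where $\mu=\log\eps-\Sigma/2$. Moreover,
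\[
R(T)=\kappa\int_0^Tt\,\dd W(t)=\frac T2\,\kappa W(T)+R',
\]
where $R'$ is a centred Gaussian variable of variance $\kappa^2T^3/12$, independent of $W(T)$. Integrating out $R'$ gives
\[
J(\eps\eta_0)=-e^{-\pi^2/(24\Sigma)}\,\E\Big[S(\mathcal N)\sin\frac{\pi(\mathcal N-\mu)}{2\Sigma}\Big],
\]
and (\ref{imp}) follows from Lemma \ref{lem:res}(a).

It remains to prove optimality to infinite order. Let
\[
V(t,x,r)=\E\,\Phi\big(xe^{\kappa(W(T)-W(t))-\kappa^2(T-t)/2},\;r+R(T)-R(t)\big).
\]
Differentiation under the expectation shows that each derivative of $V$ in $(x,r)$ is bounded, and that $V(t,0,r)=V_x(t,0,r)=0$. The Kolmogorov equation
\[
V_t+\tfrac12\kappa^2\big(x^2V_{xx}+2txV_{xr}+t^2V_{rr}\big)=0
\]
shows that $V_{xxt}$ is bounded for $0\le x\le1$. Integrating $V_{xx}(t,\cdot,r)-V_{xx}(0,\cdot,0)$ from $0$ to $x$, we find
\begin{equation}\label{vx}
|V_x(t,x,r)-V_x(0,x,0)|\le Cx\,(t+|r|),\qquad0\le x\le1 .
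\end{equation}
By (\ref{cost1}) and It\^o's formula, with $\Delta\xi(t)=\xi(t+)-\xi(t)$,
\begin{equation}\label{ito}
J(\xi)=\E\int_{[0,T)}\int_0^1\big[t+V_x(t,X(t)+s\Delta\xi(t),R(t))\big]\,\dd s\,\dd\xi(t).
\end{equation}

Now suppose $\xi(T)\le\eps<1$. Put $W^*=\max_{t\le T}|W(t)|$ and $\Omega_\eps=\{4\kappa W^*\le\ell\}$. On $\Omega_\eps$, for all $t<T$,
\[
0\le X(t)\le X(t+)\le\eps e^{2\kappa W^*}\le\sqrt\eps,\qquad
|R(t)|=\kappa\Big|tW(t)-\int_0^tW\,\dd s\Big|\le t\ell .
\]
By (\ref{vx}), the integrand of (\ref{ito}) is bounded below on $\Omega_\eps$ by
\[
t\big(1-C\sqrt\eps\,(1+\ell)\big)-\sup_{0\le x\le\sqrt\eps}|V_x(0,x,0)| .
\]
The first term is nonnegative for small $\eps$. The second is $O(\eps^N)$ for every $N$, since $V(0,x,0)$ is the right side of (\ref{imp}) with $x$ in place of $\eps$. Outside $\Omega_\eps$ the integrand is bounded, and $P(\Omega_\eps^c)\le2e^{-\ell^2/(32\Sigma)}$. Hence $J(\xi)\ge-C_N\eps^N$ for small $\eps$, uniformly in $\xi$. \hfill$\Box$

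\begin{remark}
The switching function of \cite[Section 3.1]{LZ} equals $t$ in this example, so the condition found there holds strictly except at $t=0$. The variations in the remaining direction $\eta_0$ vanish because
\[
\E\Big[e^{2k\kappa W(T)}\sin\frac{\pi R(T)}{\kappa^2T^2}\Big]
\]
is a multiple of $\sin k\pi$. This is Stieltjes' cancellation. The cost is the residue at a complex pole of $g$, which these moments do not record.
\end{remark}

\subsection{Regular Control, Singular in the Classical Sense}

We now make all variations vanish in all directions at once. Let $t_1=T/2$. Choose $\beta\in C^\infty([0,T])$ with $0<\beta\le1$ on $[0,t_1)$ and $\beta=0$ on $[t_1,T]$. Put
\[
\phi(t)=\exp\big\{-(t-3T/4)^{-2}-(T-t)^{-2}\big\}\quad\text{for }3T/4<t<T,
\]
and $\phi=0$ elsewhere. Cauchy's formula on the circle of radius $t/4$ about $t>0$ bounds the $k$th derivative of $e^{-1/t^2}$ by $k!\,(4/t)^ke^{-c/t^2}$. Maximizing in $t$ and using Leibniz's rule gives $|\phi^{(k)}|\le C^{k+1}(k!)^{3/2}$. Therefore
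\begin{equation}\label{a}
a(t)=\sum_{k=0}^\infty\frac1{(2k+1)!}\Big(\frac{\pi^2}{2\kappa^2}\Big)^k\phi^{(k)}(t)
\end{equation}
converges uniformly with all its derivatives. It defines a smooth function supported in $[3T/4,T]$.

Let $h:[0,\infty)\to\R$ be a bounded Borel function vanishing on $[0,1]$, and set
\[
g_h(x)=\int_1^\infty h(r)\frac{2rx^2}{(r^2+x^2)^2}\,\dd r .
\]
If $r\ge1$ and $|\operatorname{Im}x|\le1/2$, then $|r^2+x^2|\ge(r^2+|x|^2)/2$. So $g_h$ is holomorphic in this strip and bounded there by $4\sup|h|$. The following scalar problem thus satisfies (H1)--(H2):
\begin{equation}\label{ex2}
\left\{
\begin{array}{l}
\dd X=\big(\tfrac12\kappa^2X+\beta(t)u\big)\dd t+\kappa X\,\dd W,\qquad X(0)=0,\qquad U=[-1,1],\\[3pt]
f=a(t)g_h(x),\qquad\Phi=0,\qquad G=0,\qquad K=0 .
\end{array}\right.
\end{equation}

\begin{theorem}\label{thm:reg}
For problem \emph{(\ref{ex2})} the following hold.
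\begin{description}
\item[(a)] For every admissible $u$,
\begin{equation}\label{hid}
J(u)=\E\int_0^Ta(t)g_h(X(t))\,\dd t=\E\int_0^T\phi(t)h(|X(t)|)\,\dd t .
\end{equation}
\item[(b)] If $\int_0^T|u|\,\dd t\le\eps<1$ a.s., then $|J(u)|\le T\sup|h|\,e^{-\ell^2/(2\kappa^2T)}$. Hence $\bar u=0$ is optimal to infinite order, and all its variations vanish in all directions. It is singular in the classical sense, and the second-order conditions of \cite{LZ} hold with equality.
\item[(c)] Let $h=-\one_{(1,\infty)}$, so that $f=-a(t)x^2/(1+x^2)$. Then $J(u)\le J(\bar u)=0$ for every $u$, with equality only if $u=0$ a.e.\ on $[0,t_1]\times\Omega$. For the constant control $u\equiv\eps$,
\[
J(\eps)=-\exp\Big\{-(1+o(1))\frac{\ell^2}{2\kappa^2T}\Big\}\qquad\text{as }\eps\downarrow0 .
\]
\end{description}
\end{theorem}

\paragraph{Proof.}
The state is
\begin{equation}\label{state}
X(t)=\int_0^te^{\kappa(W(t)-W(s))}\beta(s)u(s)\,\dd s .
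\end{equation}
In particular, $X(t)=X(t_1)e^{\kappa(W(t)-W(t_1))}$ for $t\ge t_1$.

(a) Condition on $\mathcal F_{t_1}$ and let $x=X(t_1)$. If $x=0$, both integrands in (\ref{hid}) vanish. Otherwise, for $t>t_1$, $\log|X(t)|$ has the Gaussian density $\varphi_t$ with mean $\log|x|$ and variance $\kappa^2(t-t_1)$. On the support of $\phi$ this variance is bounded away from zero. Hence
\[
F(y)=\int_{t_1}^T\phi(t)\varphi_t(y)\,\dd t
\]
satisfies the hypothesis of Lemma \ref{lem:res}(b). The heat equation $\partial_t\varphi_t=\frac12\kappa^2\varphi_t''$ and integration by parts in $t$ give $F^{(2k)}=(-2/\kappa^2)^k\int\phi^{(k)}(t)\varphi_t\,\dd t$. Expanding $F(y+iw)$ in powers of $w$, we obtain
\[
\tilde F(y)=\sum_{k=0}^\infty\frac{(-1)^k(\pi/2)^{2k}}{(2k+1)!}F^{(2k)}(y)=\int_{t_1}^Ta(t)\varphi_t(y)\,\dd t .
\]
The substitution $r=e^{y_0}$ shows that $g_h(e^y)=\int_\R h(e^{y_0})S'(y-y_0)\,\dd y_0$. By Fubini's theorem and Lemma \ref{lem:res}(b),
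\[
\int_\R g_h(e^y)\tilde F(y)\,\dd y=\int_\R h(e^{y_0})F(y_0)\,\dd y_0 .
\]
As $g_h$ is even, this is the conditional form of (\ref{hid}).

(b) By (\ref{state}), $|X(t)|\le\eps\exp\{\kappa\max_{s\le t}(W(t)-W(s))\}$, and the maximum has the law of $|W(t)|$. Thus $P(|X(t)|>1)\le e^{-\ell^2/(2\kappa^2T)}$. The bound follows from (\ref{hid}) and $0\le\phi\le1$.

Along $\bar u=0$ the state is zero. Since $g_h'(0)=0$, the first-order adjoint pair $(p,q)$ of \cite{LZ} is zero too. Hence $H_u=H_{uu}=0$, and as $\sigma_u=0$, the control is singular in the classical sense. The second-order adjoint pair is
\[
P(t)=g_h''(0)\int_t^Te^{2\kappa^2(s-t)}a(s)\,\dd s,\qquad Q=0 .
\]
Termwise integration by parts in (\ref{a}) gives
\[
\int_0^Te^{2\kappa^2s}a(s)\,\dd s=\frac{\sin\pi}{\pi}\int_0^Te^{2\kappa^2s}\phi(s)\,\dd s=0 .
\]
So $P=0$ on $[0,t_1]$, and the process $\mathbb H=\beta P$ of \cite[Section 3.2]{LZ} vanishes identically. The Malliavin assumption (A3) made there holds, and both the integral and the pointwise second-order conditions reduce to $0=0$.

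(c) Now $J(u)=-\int_0^T\phi(t)P(|X(t)|>1)\,\dd t$. This is nonpositive, and it is negative whenever $P(X(t_1)\ne0)>0$. Suppose that $u$ is not a.e.\ zero on $[0,t_1]\times\Omega$. By (\ref{state}), there are $t<t_1$ and $\delta>0$ with $P(|X(t)|>\delta)>0$. The event
\[
\Big\{\int_t^{t_1}e^{-\kappa(W(s)-W(t))}\,\dd s<\delta\Big\}
\]
is independent of $\mathcal F_t$, and it has positive probability because Wiener measure has full support. On its intersection with $\{|X(t)|>\delta\}$ we have $X(t_1)\ne0$, since $|\beta u|\le1$. Hence $J(u)<0$.

Finally let $u\equiv\eps$ and fix $0<\delta<T/8$. The variable $X(\delta)/\eps$ is positive and does not depend on $\eps$. Choose $c\in(0,1)$ such that it exceeds $c$ with probability at least $1/2$. For $t\ge\delta$ we have $X(t)\ge X(\delta)e^{\kappa(W(t)-W(\delta))}$, so
\[
|J(\eps)|\ge\frac12\Big(\int_{T-\delta}^T\phi\,\dd t\Big)P\big(\kappa W(T-2\delta)>\ell-\log c\big).
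\]
Therefore $\liminf_{\eps\to0}\ell^{-2}\log|J(\eps)|\ge-1/(2\kappa^2(T-2\delta))$. Let $\delta\to0$. Part (b), applied with $T\eps$ in place of $\eps$, gives the matching upper bound. \hfill$\Box$

\begin{remark}
Replacing $h$ by $-h$ in \emph{(c)} turns $\bar u=0$ into an optimal control, which is unique on $[0,t_1]$. The two analytic problems have the same dynamics and the same variations of every order at $\bar u$. Yet $\bar u$ is a best control in one and a worst control in the other.
\end{remark}

\section{Concluding remarks}

Under (H1)--(H2), we have determined how much the variations in a bounded direction can miss. They miss nothing when the noise is additive. With multiplicative noise they can miss a gain of size $\exp\{-(1+o(1))\log^2\eps/(2\kappa^2T)\}$, and no more. This happens for both kinds of singular control in \cite{LZ}, at controls that are optimal to infinite order. Nonlocal criteria, such as those based on the value function, are not affected by our examples.

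We leave three questions open.
\begin{itemize}
\item Problem (\ref{ex1}) is autonomous, but its variations all vanish in only one direction. In problem (\ref{ex2}) they vanish in every direction, but the coefficients are not analytic in time. We do not know whether an autonomous analytic problem with a nonconstant cost can have all variations vanish in all directions.
\item Theorem \ref{thm:exp} removes the dependence on $z$ by a change of measure. It says nothing about generators that are nonlinear in $z$.
\item In case (ii), Example \ref{ex:gauss} shows that the power $\eps^{-2}$ is sharp, but we have not identified the best constant $c$ in terms of the data.
\end{itemize}

\appendix
\section{Proofs of Lemmas}

\paragraph{Proof of Lemma \ref{lem:alg}.}
The bound for $\psi_k$ follows from (\ref{coef}) and (H2). The identity $\hat\psi_1=\hat D_1\hat\theta_1$ is the fundamental theorem of calculus.

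Put $\delta=\theta^\eps-\bar\theta=\eps\hat\theta_1$. We claim that, for every $\nu$-linear map $B$ and every $k\ge\nu$,
\begin{equation}\label{multi}
B[\delta,\dots,\delta]=\sum_{k_1+\dots+k_\nu<k}\eps^{k_1+\dots+k_\nu}B[\theta_{k_1},\dots,\theta_{k_\nu}]
+\eps^k\sum_{k_1+\dots+k_\nu=k}B[\vartheta_{k_1},\dots,\vartheta_{k_\nu}],
\end{equation}
where each occurrence of $\vartheta_i$ stands for either $\theta_i$ or $\hat\theta_i$. For $\nu=1$ this is the definition of $\hat\theta_k$. For $\nu\ge2$, write the first argument as
\[
\delta=\sum_{i=1}^{k-\nu}\eps^i\theta_i+\eps^{k-\nu+1}\hat\theta_{k-\nu+1}.
\]
In the $i$th term, apply the induction hypothesis to the other $\nu-1$ arguments, with $k-i$ in place of $k$. In the last term, replace each of them by $\eps\hat\theta_1$. Every tuple in (\ref{multi}) then occurs exactly once, which proves the claim.

For $k\ge2$, Taylor's formula on the convex set $\mathcal O$ gives
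\[
\psi(\theta^\eps)-\psi(\bar\theta)=\sum_{\nu=1}^{k-1}\frac1{\nu!}D^\nu\psi(\bar\theta)[\delta,\dots,\delta]+e,\qquad|e|\le|\eps|^kL^kr_1^k .
\]
Apply (\ref{multi}) to each summand. The terms of order less than $k$ add up to $\sum_{i<k}\eps^i\psi_i$. After division by $\eps^k$, the remaining term with $\nu=1$ is $D\psi(\bar\theta)\hat\theta_k$. Those with $2\le\nu<k$ are bounded by the corresponding terms of $\rho_k(r)$, and $e/\eps^k$ is bounded by the term with $\nu=k$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:maj}.}
Put $s=1/(4AL^2)$, $z=s/(4A\Lambda)$ and $s_i=\sum_{k=1}^i\alpha_kz^k$, with $s_0=0$. If $s_{i-1}\le s$, then
\[
s_i\le A\sum_{k\ge1}(\Lambda z)^k+A\sum_{\nu\ge2}(Ls_{i-1})^\nu\le2A\Lambda z+2AL^2s^2=s .
\]
Hence $s_N\le s\le1$, and so $\alpha_k\le z^{-k}$. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:lin}.}
Let $q=N+1$, $z=e^{-\mu t}x$ and $\tilde\rho=e^{-\mu t}\rho$. By It\^o's formula, the drift of $|z|^q$ is at most
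\[
q|z|^{q-2}\Big[(L-\mu)|z|^2+|z|\tilde\rho+\frac{q-1}2(\kappa|z|+\tilde\rho)^2\Big].
\]
We have $2|z|\tilde\rho\le|z|^2+\tilde\rho^2$ and $(\kappa|z|+\tilde\rho)^2\le\frac q{q-1}\kappa^2|z|^2+q\tilde\rho^2$. Since $\mu\ge\lambda_N$, the bracket is at most $q^2\tilde\rho^2-|z|^2$. So the drift is at most $q(q\tilde\rho)^q$.

By localization and Fatou's lemma, the hypothesis of Lemma \ref{lem:leng} holds for $\Xi=|z|^q$ and $A(t)=q^{q+1}\int_0^t\tilde\rho^q\,\dd s$. Take $\alpha=p/q$, for which $(2-\alpha)/(1-\alpha)\le2q$. Then
\[
\Big\|\sup_t|z|\Big\|_p\le(2q)^{1/p}\,q\,(qT)^{1/q}\Big\|\sup_t\tilde\rho\Big\|_p\le4(1+T)q^2\Big\|\sup_t\tilde\rho\Big\|_p ,
\]
as claimed. \hfill$\Box$

\paragraph{Proof of Lemma \ref{lem:res}.}
Let $F$ be as in (b). The function $S$ has period $i\pi$. Its only pole in $0\le\operatorname{Im}y\le\pi$ is $i\pi/2$, with residue $1/2$. Integrating $S(y)F(y-i\pi/2)$ around this strip gives
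\begin{equation}\label{res}
\int_\R S(y)\big[F(y-i\pi/2)-F(y+i\pi/2)\big]\,\dd y=i\pi F(0).
\end{equation}

For (a), let $F$ be the density of $\mathcal N$. Then
\[
F(y\mp i\pi/2)=F(y)\,e^{\pi^2/(8\Sigma)}\,e^{\pm i\pi(y-\mu)/(2\Sigma)} .
\]
By (\ref{res}), the expectation in (a) equals $\frac\pi2e^{-\pi^2/(8\Sigma)}F(0)$, which is the stated value.

For (b), note that $i\pi\tilde F'(y)=F(y+i\pi/2)-F(y-i\pi/2)$. Integrate by parts and apply (\ref{res}) to $F(\cdot+y_0)$. \hfill$\Box$

\end{document}
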